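# Exact Limits of Binary Classification Under $\ell_0$ Attacks for General Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_0$ adversary may overwrite any $k$ of the $d$ coordinates given to a classifier. For a binary label observed through i.i.d. noise, Delgosha, Hassani and Pedarsani proved, under four regularity assumptions, that budgets below $d^{1/2-\epsilon}$ are harmless and budgets above $d^{1/2+\epsilon}$ make classification impossible. We find the limiting optimal error at every budget, assuming only finite Fisher information. The adversary is harmless if and only if $k=o(\sqrt d)$. Beyond that, the error follows an explicit curve that reaches $1/2$ at an explicit multiple of $\sqrt d$. This follows from a finite-dimensional theorem with no regularity assumptions. Whenever the data consist of independent blocks of bounded size and the standard error is bounded away from zero, the optimal robust error is within $O(1/k)$ of a Gaussian tail evaluated at the value of a convex program. This rate cannot be improved. The formula remains asymptotically exact under finite-range dependence when $k\gg d^{1/3}\log d$.

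## 1 Introduction

Accurate classifiers can often be misled by small, deliberate changes to their inputs [SZS+14, CW17]. In a sparse, or $\ell_0$, attack the number of altered coordinates is limited, but the size of the alterations is not. The best achievable error can be written as an optimal transport problem [BCM19, PJ22]. That problem is posed on all of $\mathbb R^d$, however, and is hard to evaluate even for independent coordinates.

Delgosha, Hassani and Pedarsani [DHP22] considered the model $x_i=yc/\sqrt d+z_i$, with label $y\in\{\pm1\}$ and i.i.d. noise $z_i$. They require a positive, three times continuously differentiable density with finite Fisher information, together with conditions on three derivatives of its logarithm. Their main theorem says that the optimal robust error approaches the standard error when $k\le d^{1/2-\epsilon}$, and approaches $1/2$ when $k\ge d^{1/2+\epsilon}$. For Gaussian noise, their paper [DHP21] narrows the undecided range to between $\sqrt{d/\log d}$ and $\sqrt d\log d$. It also treats general diagonal covariance matrices, and leaves the non-diagonal case open.

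Robust statistics has long studied a different adversary, who alters the distribution of the samples before they are drawn. For that adversary, Huber [Hub65] found least favorable distributions and proved that clipping the likelihood ratio is optimal. Huber-Carol [HC70] and Rieder [Rie78] computed the limiting performance for neighborhoods of radius of order $d^{-1/2}$. The $\ell_0$ adversary instead sees the whole sample and obeys a hard budget, and in some testing problems such adaptivity changes the answer [CHL+23]. For two simple hypotheses, the closest result we know is due to Vallinayagam, Pensia and Jog [VPJ26]. They show, for i.i.d. data on a finite alphabet, that the two adversaries have the same sample complexity up to constant factors, after the contamination level is multiplied by $1\pm\delta$. For fixed distributions and budgets linear in $d$, error exponents and limit theorems appear in [BT14, Yu19, MSP25].

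We ask for the error itself: *what is the optimal robust error at a given budget, and which classifier attains it?* Our contributions are the following.

- We determine the limiting error in the model of [DHP22] at every budget, for every noise density $q$ with finite Fisher information. It equals the standard error exactly when $k=o(\sqrt d)$, and equals $1/2$ exactly when $\liminf k/\sqrt d\ge\frac c2\int|q'|$. Among densities of bounded variation, finite Fisher information is also necessary for all $o(\sqrt d)$ budgets to be harmless.
- We prove achievability and converse bounds that match in finite dimension, at the same budget, up to an additive term of order $1/k$. They hold for arbitrary, non-identical distributions of independent coordinates or bounded blocks. The order of the remainder is optimal.
- We show that budgets of order $\sqrt d$ force a trade-off between robustness and accuracy, and we compute the accuracy lost by every optimally robust classifier.
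- We extend the error formula to data with finite-range dependence. This closes the gap left in [DHP21] for banded covariance matrices when $k\gg d^{1/3}\log d$.

Clipping is Huber's idea, and the curve in Theorem 1 is the one that the Huber-Carol–Rieder theory gives for their adversary. What we add is its validity for the $\ell_0$ adversary, the finite-dimensional formula behind it, and the consequences and extensions above.

We use the following notation. We write $[n]=\{1,\dots,n\}$ and $a_\pm=\max(\pm a,0)$. The number of nonzero entries of $\boldsymbol x$ is $\|\boldsymbol x\|_0$. The standard normal density is $\phi$, its upper tail is $\bar\Phi$, and $d_{\rm TV}$ is total variation distance.

## 2 Problem Formulation

The label $Y$ is uniform on $\{\pm1\}$. Given $Y=y$, the data $\boldsymbol x\in\mathbb R^d$ have law $P_y$. A classifier is a Borel map $\mathcal C:\mathbb R^d\to\{\pm1\}$. For an integer budget $k\ge0$, its *robust error* and the *optimal robust error* are

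$$
\mathcal L(\mathcal C,k)=\frac12\sum_{y=\pm1}P_y\big(\exists\,\boldsymbol x':\ \|\boldsymbol x'-\boldsymbol x\|_0\le k,\ \mathcal C(\boldsymbol x')\ne y\big),
\qquad
\mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).
$$

These events are projections of Borel sets, so they are universally measurable. We call $\mathcal L(\mathcal C,0)$ the *standard error* of $\mathcal C$. A constant classifier shows that $\mathcal L^*(k)\le1/2$. Dependence on $d$ is usually left implicit.

We consider two models.

In the **location model** of [DHP22], $x_i=y\mu_d+z_i$, where the $z_i$ are i.i.d. with a fixed, known density $q$.

In the more general **block model**, $\boldsymbol x$ is partitioned into subvectors $\boldsymbol x_1,\dots,\boldsymbol x_n$, each with at most $b$ coordinates. Given $Y=y$, these are independent with arbitrary laws $P_{i,y}$. The budget still counts individual coordinates. The location model is a block model with $b=1$.

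## 3 Main Results

For the location model we need one condition on the noise.

**Assumption 1.** The density $q$ is absolutely continuous, and $\mathcal I_q=\int_{q>0}(q')^2/q<\infty$.

This is implied by the first of the four assumptions in [DHP22]. It also admits densities with corners or compact support, such as the Laplace and raised cosine densities.

Let $\xi$ be a centered, square-integrable random variable. For $0<\kappa<\mathbb E\xi_+$, there are unique $\alpha,\beta>0$ with

$$
\mathbb E(\xi-\beta)_+=\mathbb E(\xi+\alpha)_-=\kappa .
$$

Define the clipped variable $[\xi]_\kappa=\max(-\alpha,\min(\xi,\beta))$. Set $[\xi]_0=\xi$, and set $[\xi]_\kappa=0$ for $\kappa\ge\mathbb E\xi_+$. Under Assumption 1, for $c>0$ and $Z\sim q$, put

$$
\xi=-c\,\frac{q'(Z)}{q(Z)},\qquad
s(\kappa)=\big(\mathbb E[\xi]_\kappa^2\big)^{1/2},\qquad
\kappa_*=\mathbb E\xi_+=\frac c2\int|q'| .
\tag{1}
$$

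Here $\xi$ is centered because $q$ and $q'$ are both integrable. If $q$ is unimodal, then $\kappa_*=c\max q$.

**Theorem 1.** *Consider the location model with $\mu_d=c/\sqrt d$ under Assumption 1. If $k_d/\sqrt d\to\kappa\in[0,\infty]$, then*

$$
\lim_{d\to\infty}\mathcal L^*(k_d)=\bar\Phi(s(\kappa)).
$$

*The function $s$ is continuous and decreases strictly from $s(0)=c\sqrt{\mathcal I_q}$ to $s(\kappa_*)=0$. Consequently, for any sequence of budgets:*

1. *$\mathcal L^*(k_d)-\mathcal L^*(0)\to0$ if and only if $k_d=o(\sqrt d)$.*
2. *$\mathcal L^*(k_d)\to1/2$ if and only if $\liminf k_d/\sqrt d\ge\kappa_*$.*

For Laplace noise $q(z)=e^{-|z|}/2$, the limit is $\bar\Phi((c-2\kappa)_+)$. For standard Gaussian noise, $\kappa_*=c/\sqrt{2\pi}$, and the curve is parametrized by $t\ge0$ as

$$
\kappa=c\big(\phi(t)-t\bar\Phi(t)\big),\qquad
s^2=c^2\big(1-2t\phi(t)+2(t^2-1)\bar\Phi(t)\big).
$$

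Theorem 1 is proved in Appendix E. It rests on the finite-dimensional formula of Section 3.1, whose two halves are given in Sections 3.2 and 3.3.

### 3.1 The Optimal Robust Error in Finite Dimension

In the block model, let $m_i=(P_{i,1}+P_{i,-1})/2$. There is a Borel function $\eta_i$ with $|\eta_i|\le1$ and $\int\eta_i\,dm_i=0$ such that

$$
P_{i,y}=(1+y\eta_i)\,m_i .
$$

In other words, $\eta_i=\mathbb E[Y\mid\boldsymbol x_i]$. For tuples $f=(f_1,\dots,f_n)$ of bounded Borel functions of the blocks, let $\langle f,g\rangle=\sum_i\int f_ig_i\,dm_i$, with associated norm $\|\cdot\|$. Let $\operatorname{Lip}(f)$ be the least $w$ such that $|f_i(\boldsymbol u)-f_i(\boldsymbol u')|\le w\|\boldsymbol u-\boldsymbol u'\|_0$ for all $i,\boldsymbol u,\boldsymbol u'$. For real $k\ge0$, define

$$
\sigma_k=\sup_{\|f\|\le1}\big\{\langle f,\eta\rangle-k\operatorname{Lip}(f)\big\},\qquad \Delta=\|\eta\|^2 .
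\tag{2}
$$

The function $k\mapsto\sigma_k$ is convex, nonincreasing and nonnegative, and $\sigma_0=\sqrt\Delta$. Bounding the minimum of two densities by their geometric mean gives

$$
\mathcal L^*(0)\le\frac12\prod_i\int\sqrt{1-\eta_i^2}\,dm_i\le\frac12e^{-\Delta/2}.
\tag{3}
$$

So $\Delta$ is bounded whenever the optimal standard error is bounded away from zero, as it is in [DHP21, DHP22].

**Theorem 2.** *In every block model and for every integer $k\ge1$,*

$$
\big|\mathcal L^*(k)-\bar\Phi(\sigma_k)\big|\le C_b\,\frac{1+\Delta}{k},
$$

*where $C_b$ depends only on $b$.*

*The order of the remainder is optimal. There are absolute constants $c_0,C_0>0$ such that, whenever $C_0\sqrt d\le k\le d/8$, some model with i.i.d. coordinates has $\Delta=16k^2/(3d)$ and a left side of at least $c_0(1+\Delta)/k$.*

The proof is in Appendix D. The next lemma, proved in Appendix A, solves (2). It supplies both the classifier and the attack.

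**Lemma 1.** *For each real $k>0$ there are $w\in[0,2]$ and a tuple $g$, with $\operatorname{Lip}(g)\le w$, $|g_i|\le1$ and $\int g_i\,dm_i=0$, such that the following hold.*

**(a)** *$\|g\|=\sigma_k$, $\|\eta-g\|\le\sqrt\Delta$ and $\langle g,\eta-g\rangle=wk$. In particular, $w\le\sigma_k\sqrt\Delta/k\le\Delta/k$.*

**(b)** *There are measures $\gamma_i$ with marginals $(\eta_i-g_i)_+m_i$ and $(\eta_i-g_i)_-m_i$ such that*

$$
\sum_i\int\|\boldsymbol u-\boldsymbol u'\|_0\,d\gamma_i\le k .
$$

*Moreover, there is a tuple $f$ with $\operatorname{Lip}(f)\le1$ and $\int f_i\,dm_i=0$ such that $f_i(\boldsymbol u)-f_i(\boldsymbol u')=\|\boldsymbol u-\boldsymbol u'\|_0$ holds $\gamma_i$-almost everywhere.*

**(c)** *Let $b=1$ and $K=\sum_i\int(\eta_i)_+dm_i=\frac12\sum_id_{\rm TV}(P_{i,1},P_{i,-1})$. If $k\ge K$, then $g=0$. If $k<K$, then each $g_i$ is $\eta_i$ clipped to an interval of length $w$, and $\sum_i\int(\eta_i-g_i)_+dm_i=k$. Coordinates with the same pair of laws have the same $g_i$.*

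The function $g_i$ is the least squares approximation of $\eta_i$ by a $w$-Lipschitz function.

### 3.2 Achievability: Upper Bound on the Optimal Robust Error

With $g$ from Lemma 1, define

$$
T(\boldsymbol x)=\sum_{i=1}^ng_i(\boldsymbol x_i),\qquad
\mathcal C_k(\boldsymbol x)=\begin{cases}+1&T(\boldsymbol x)>0,\\-1&\text{otherwise.}\end{cases}
$$

An attack moves $T$ by at most $wk$. The following bound is proved in Appendix B.

**Theorem 3.** *In every block model and for every integer $k\ge1$,*

$$
\mathcal L(\mathcal C_k,k)\le\bar\Phi(\sigma_k)+C_b(1+\Delta)/k .
$$

**Remark 1.** The classifier of [DHP22] discards the $k$ largest and $k$ smallest log likelihood ratios and sums the rest. It does not achieve part 1 of Theorem 1. Take standard Gaussian noise, so that the log likelihood ratios are proportional to the $x_i$, and let $\sqrt{d/\log d}\ll k\le\sqrt d$. Given $Y=1$, the adversary replaces the $k$ largest samples by very negative numbers. The truncated sum is then proportional to $\sum_ix_i$ minus the $2k$ largest samples. With probability tending to one, each of those samples exceeds $\frac12\sqrt{\log d}$, while $\sum_ix_i=O_P(\sqrt d)$. The case $Y=-1$ is symmetric, so the robust error tends to $1$.

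### 3.3 Converse: Lower Bound on the Optimal Robust Error

The adversary tries to turn $P_y$ into

$$
Q_y=\prod_i(1+yg_i)\,m_i
\tag{4}
$$

by moving mass along the measures $\gamma_i$. For i.i.d. coordinates, $Q_{\pm1}$ is Huber's least favorable pair for total variation neighborhoods. Least favorable pairs for transport neighborhoods were studied in [GXXX18].

This attack respects the budget only on average, and its cost fluctuates on the scale $\sqrt k$. Reserving that much budget would lose the rate $1/k$. We show instead that the attack can be conditioned to respect the budget while the laws of its input and output change by only $O((1+\Delta)/k)$. Appendix C gives the details.

**Theorem 4.** *In every block model and for every integer $k\ge1$,*

$$
\mathcal L^*(k)\ge\bar\Phi(\sigma_k)-C_b(1+\Delta)/k .
$$

### 3.4 Robustness and Accuracy

At the budgets studied in [DHP22], robustness costs no accuracy. At budgets of order $\sqrt d$ it generally does, as we prove in Appendix F.

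**Theorem 5.** *In the setting of Theorem 1, let $0<\kappa<\kappa_*$. Every sequence of classifiers with $\mathcal L(\mathcal C^{(d)},k_d)\to\bar\Phi(s(\kappa))$ satisfies*

$$
\mathcal L(\mathcal C^{(d)},0)\to\bar\Phi\Big(\frac{\mathbb E\big(\xi\,[\xi]_\kappa\big)}{s(\kappa)}\Big).
$$

*This exceeds the optimal standard error $\bar\Phi(c\sqrt{\mathcal I_q})$, except when $\xi$ almost surely takes only one positive value and one negative value, and possibly zero.*

Thus the loss is strict for Gaussian noise and absent for Laplace noise.

### 3.5 Noise with Infinite Fisher Information

Theorem 2 also covers noise that violates Assumption 1. For such noise the transition need not occur at $\sqrt d$, or at any single power of $d$. The following is proved in Appendix G.

**Theorem 6.** *Consider the location model.*

1. *Suppose that $q$ has bounded variation and that no version of it satisfies Assumption 1. If $\mu_d>0$ and $\inf_d\mathcal L^*(0)>0$, then $\mathcal L^*(k_d)\to1/2$ for some $k_d=o(\sqrt d)$.*
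2. *Let $q(z)=(1-|z|)_+$ and $\mu_d=c/\sqrt{d\log d}$. For every $a\in(0,1/2)$,*
$$
\mathcal L^*(\lceil d^a\rceil)\to\bar\Phi\big(c\sqrt{1-2a}\big).
$$

### 3.6 Dependent Noise

Call the data *$r$-dependent* if, under each $P_y$ and for every $j$, the vectors $(x_i)_{i\le j}$ and $(x_i)_{i>j+r}$ are independent. Divide $[d]$ into consecutive intervals, alternating blocks of length $\lceil d^{2/3}\rceil$ with gaps of length $r$. The last interval may be shorter. Deleting the gaps leaves a block model, from which we compute $\sigma_k$.

**Theorem 7.** *Fix $r$, and consider any sequence of $r$-dependent models with $\inf_d\mathcal L^*(0)>0$. If $k_d/(d^{1/3}\log d)\to\infty$, then*

$$
\mathcal L^*(k_d)-\bar\Phi(\sigma_{k_d})\to0 .
$$

The proof, in Appendix H, needs neither stationarity nor smoothness. The theorem covers Gaussian mixtures $\mathcal N(y\boldsymbol\mu,\Sigma)$ with $\|\Sigma^{-1/2}\boldsymbol\mu\|_2=1$ and $\Sigma_{ij}=0$ for $|i-j|>r$. Since the blocks are long, we make no claim that $\sigma_k$ can be computed efficiently here.

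## 4 Conclusion

We showed that the optimal error under $\ell_0$ attacks is governed by least squares approximation of the label with Hamming-Lipschitz functions. For independent coordinates or bounded blocks, this gives the error with a remainder of optimal order. For i.i.d. noise with finite Fisher information, it gives the whole transition at the scale $\sqrt d$ and the accuracy lost along it. Long-range dependence, including a general Gaussian covariance matrix, remains open.

## Appendix A. Proof of Lemma 1

**Construction.** Let $\mathcal F_i\subset L^2(m_i)$ consist of the elements that have a Borel version which is 1-Lipschitz for $\|\cdot\|_0$ everywhere. This set is convex. It is also closed, because the pointwise upper limit of an almost everywhere convergent sequence of such versions is again such a version.

For $w>0$, let $g_i^w$ be the projection of $\eta_i$ onto $w\mathcal F_i$, and put $g_i^0=0$. Adding a constant and clipping to $[-1,1]$ both preserve $w\mathcal F_i$. Hence $g_i^w$ is centered and has a $w$-Lipschitz version bounded by $1$, which we use. Being centered, this version also satisfies $|g_i^w|\le bw$. Since $0\in w\mathcal F_i$, we have $\|\eta-g^w\|\le\|\eta\|$.

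Define

$$
e_i(w)=\max_{f\in\mathcal F_i}\int f\,(\eta_i-g_i^w)\,dm_i .
$$

We may restrict to centered $f$. These are bounded by $b$ and form a weakly compact set, so the maximum is attained. The projection is characterized by $\int(wf-g_i^w)(\eta_i-g_i^w)\,dm_i\le0$ for all $f\in\mathcal F_i$. Therefore

$$
\int g_i^w(\eta_i-g_i^w)\,dm_i=w\,e_i(w).
\tag{5}
$$

The map $w\mapsto g_i^w$ is continuous in $L^2(m_i)$. For $w>0$ this holds because $g_i^w/w$ is the projection of $\eta_i/w$ onto $\mathcal F_i$, and at $0$ it follows from $|g_i^w|\le bw$. Hence $e_i$ is continuous. Also $e_i(2)=0$, since $\eta_i\in2\mathcal F_i$.

If $\sum_ie_i(0)\le k$, take $w=0$. Otherwise take $w\in(0,2)$ with $\sum_ie_i(w)=k$. Set $g=g^w$.

**Part (a).** In both cases, (5) gives $\langle g,\eta-g\rangle=wk$. Every tuple $f$ satisfies $\langle f,\eta-g\rangle\le k\operatorname{Lip}(f)$, so $\sigma_k\le\|g\|$. Equality is attained by $f=g/\|g\|$, or by $f=0$ when $\|g\|=0$. The bound on $w$ follows from Cauchy–Schwarz.

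**Part (b).** We use Kantorovich duality [Vil03, Theorem 1.3]. For finite measures $\nu,\nu'$ of equal mass on a Polish space and a nonnegative lower semicontinuous cost, the minimal transport cost is attained. It equals the supremum of $\int\psi\,d\nu-\int\psi'\,d\nu'$ over bounded continuous $\psi,\psi'$ for which $\psi(\boldsymbol u)-\psi'(\boldsymbol u')$ never exceeds the cost.

Apply this to $(\eta_i-g_i)_\pm m_i$ with cost $\|\boldsymbol u-\boldsymbol u'\|_0$, and let $\gamma_i$ be optimal. For an admissible pair $\psi,\psi'$, set

$$
f(\boldsymbol u)=\inf_{\boldsymbol u'}\{\psi'(\boldsymbol u')+\|\boldsymbol u-\boldsymbol u'\|_0\}.
$$

Then $f$ is 1-Lipschitz and $\psi\le f\le\psi'$. It is Borel, being a minimum of finitely many upper semicontinuous functions, one for each set of coordinates allowed to change. So the cost of $\gamma_i$ is at most $e_i(w)$. If $f_i$ is a centered maximizer in the definition of $e_i(w)$, then

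$$
e_i(w)=\int\big(f_i(\boldsymbol u)-f_i(\boldsymbol u')\big)\,d\gamma_i\le\int\|\boldsymbol u-\boldsymbol u'\|_0\,d\gamma_i\le e_i(w).
$$

Both assertions follow.

**Part (c).** When $b=1$, $\mathcal F_i$ consists of the functions with oscillation at most $1$. Hence $e_i(0)=\int(\eta_i)_+dm_i$.

For $w>0$, the intermediate value theorem gives $t\in[-w,0]$ such that the clipping $\tilde g$ of $\eta_i$ to $[t,t+w]$ is centered. Let $e$ be the common value of $\int(\eta_i-\tilde g)_\pm dm_i$. Then $\int\tilde g(\eta_i-\tilde g)\,dm_i=we$, while $\int f(\eta_i-\tilde g)\,dm_i\le e$ for all $f\in\mathcal F_i$. So $\tilde g$ is the projection, and $e_i(w)=e$ by (5). ∎

## Appendix B. Proof of Theorem 3

In this appendix and the next, implicit constants depend only on $b$. Write $\sigma=\sigma_k$ and $\theta=(1+\Delta)/k$. We may assume that $\theta$ is below a small constant depending on $b$, since otherwise Theorems 3 and 4 are trivial. By Lemma 1(a),

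$$
|g_i|\le bw\le b\theta\min(1,\sigma).
\tag{6}
$$

The Berry–Esseen theorem [Pet75, Chapter V] says that a sum of independent variables $U_i$ with total variance $v>0$ is within $C\sum_i\mathbb E|U_i-\mathbb EU_i|^3/v^{3/2}$, in Kolmogorov distance, of the normal law with the same mean and variance.

We use the following consequence, for $\sigma>0$. Let $U$ be a constant plus a sum of independent terms of size $O(\theta\sigma)$. Suppose that its mean and variance are both $\sigma^2(1+O(\theta))$. Since $t\phi(t)$ is bounded, both $\mathbb P(U\le0)$ and $\mathbb P(U<0)$ equal

$$
\bar\Phi\big(\sigma(1+O(\theta))\big)+O(\theta)=\bar\Phi(\sigma)+O(\theta).
\tag{7}
$$

*Proof of Theorem 3.* If $\sigma=0$, then $g=0$ by (6), and $\mathcal C_k$ is constant with error $1/2$. Suppose $\sigma>0$. An attack changes $T$ by at most $wk$, so

$$
\mathcal L(\mathcal C_k,k)\le\frac12\sum_yP_y(yT-wk\le0).
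\tag{8}
$$

Under $P_y$, the variable $yT-wk$ has mean $\langle g,\eta\rangle-wk=\sigma^2$ and variance

$$
\sigma^2+y\sum_i\int g_i^2\eta_i\,dm_i-\sum_i\Big(\int g_i\eta_i\,dm_i\Big)^2 .
\tag{9}
$$

Each of the two sums has absolute value at most

$$
bw\sum_i\int|g_i\eta_i|\,dm_i\le bw\sigma\sqrt\Delta\le b\theta\sigma^2 .
$$

Together with (6), this lets us apply (7) to each term of (8). ∎

## Appendix C. Proof of Theorem 4

The next lemma enforces the budget. It is in the spirit of the conditional limit theorems of [DF88], and is proved at the end of this appendix.

**Lemma 2.** *Let $(V_i,B_i)$ be finitely many independent pairs with $B_i\in\{0,\dots,b\}$. Suppose that $N=\sum_iB_i$ has integer mean $k\ge1$, and put*

$$
\Gamma=\sum_i\mathbb E\big[\mathbb P(B_i\ne0\mid V_i)^2\big].
$$

*There is a function $h:\mathbb Z\to[0,1]$ that vanishes above $k$, depends only on the laws of the $B_i$, and has the following property. If $(1+\Gamma)/k$ is sufficiently small in terms of $b$, then $\mathbb Eh(N)>0$, and reweighting $\mathbb P$ by $h(N)/\mathbb Eh(N)$ changes the law of $V=(V_i)_i$ by $O((1+\Gamma)/k)$ in total variation.*

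*Proof of Theorem 4.* By (6), we may assume $|g_i|\le1/2$. Fix $y$, and let $u_i=y(\eta_i-g_i)$.

**The coupling.** Define independent pairs $(X_i,X_i')$. The law of the $i$th pair is the sum of two measures:

- the measure $\min(1+y\eta_i,1+yg_i)\,m_i$, placed on the diagonal;
- the measure $\gamma_i$, with its two arguments exchanged if $y=-1$.

The second measure has marginals $(u_i)_+m_i$ and $(u_i)_-m_i$. Hence $X\sim P_y$ and $X'\sim Q_y$. The costs $B_i=\|X_i-X_i'\|_0$ satisfy $\sum_i\mathbb EB_i\le k$, and

$$
\mathbb P(B_i\ne0\mid X_i)\le\frac{(u_i)_+}{1+y\eta_i}(X_i),\qquad
\mathbb P(B_i\ne0\mid X_i')\le\frac{(u_i)_-}{1+yg_i}(X_i').
$$

Each denominator is at least $1/2$ wherever its numerator is positive. So for either choice $V_i=X_i$ or $V_i=X_i'$, we have $\Gamma\le2\|\eta-g\|^2\le2\Delta$.

**Enforcing the budget.** Append $k^2$ independent dummy pairs, each with constant $V_i$ and Bernoulli $B_i$. Choose their common mean, which is at most $1/k$, so that $\mathbb EN=k$. Now $\Gamma\le2\Delta+1$ and $\|X-X'\|_0\le N$.

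Apply Lemma 2 to both choices of $V$, noting that $h$ is the same for both. After reweighting, $\|X-X'\|_0\le k$ almost surely, and the laws of $X$ and $X'$ are within $O(\theta)$ of $P_y$ and $Q_y$. Whenever $\mathcal C(X')\ne y$, the point $X$ can be attacked successfully. Averaging over $y$ shows that every classifier satisfies

$$
\mathcal L(\mathcal C,k)\ge\frac12\sum_yQ_y(\mathcal C\ne y)-O(\theta).
\tag{10}
$$

**The Bayes error of $Q_{\pm1}$.** If $\sigma=0$, the two measures coincide and the Bayes error is $1/2$. Otherwise, their log likelihood ratio is $2S$, where $S=\sum_i\operatorname{artanh}g_i$. The Bayes error is thus at least $\frac12\sum_yQ_y(yS<0)$.

Let $v_i=\int g_i^2\,dm_i$, which is $O(\theta^2)$. We have $\operatorname{artanh}g_i=g_i+O(|g_i|^3)$ and $\int g_i\,dm_i=0$. Hence, under $Q_y$, the mean and the variance of $y\operatorname{artanh}g_i$ are both $v_i(1+O(\theta))$. Since $\sum_iv_i=\sigma^2$, (6) and (7) give $Q_y(yS<0)=\bar\Phi(\sigma)+O(\theta)$. Combining this with (10) proves the theorem. ∎

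*Proof of Lemma 2.* The smallness hypothesis lets us assume that $k$ is large in terms of $b$.

For $l\in[b]$, let $\lambda_l=\sum_i\mathbb P(B_i=l)$. Since $\sum_ll\lambda_l=k$, some $j\in[b]$ has $\lambda_j\ge k/b^2$. Let $D$ be the sum of two independent uniform variables on $\{0,\dots,j-1\}$, and set

$$
h(x)=\mathbb P(x+D=k).
$$

The characteristic function $\chi$ of $D$ satisfies $\chi(t)=1+O(|t|)$ and

$$
|\chi(t)|=\frac{\sin^2(jt/2)}{j^2\sin^2(t/2)} .
$$

Put $I_0=\{|t|\le\pi/j\}$, $I_1=[-\pi,\pi]\setminus I_0$ and $E(t)=\exp(-\lambda_j(1-\cos jt)/4)$. On $I_0$ we have $1-\cos jt\ge2t^2/\pi^2$, and on $I_1$ we have $|\chi(t)|\le1-\cos jt$. Gaussian integration, with periodicity for $I_1$, gives for $0\le a\le4$

$$
\int_{I_0}|t|^aE=O(k^{-(a+1)/2}),\qquad
\int_{I_1}|\chi|E=O(k^{-3/2}),\qquad
\int_{-\pi}^{\pi}t^2|\chi|E=O(k^{-3/2}).
\tag{11}
$$

**Step 1: Poisson costs.** Write $z_l=e^{\mathrm ilt}-1$. For $R\in[0,\infty)^b$, let

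$$
G(R)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(t)\exp\Big(-\mathrm ikt+\sum_lR_lz_l\Big)\,dt .
$$

By Fourier inversion, $G(R)=\mathbb Eh(\sum_llN_l)$ for independent $N_l\sim\mathrm{Poisson}(R_l)$.

At $R=\lambda$, write the exponential as $M(t)e^{\mathrm i\vartheta(t)}$ with $M>0$. Then $M$ is even, and

$$
e^{-bkt^2/2}\le M(t)\le E(t),\qquad
\vartheta(t)=\sum_l\lambda_l(\sin lt-lt)=O(k|t|^3).
$$

It follows that

$$
\chi e^{\mathrm i\vartheta}=1+O(|t|+k|t|^3),\qquad
z_l\chi e^{\mathrm i\vartheta}=\mathrm ilt+O(t^2+kt^4).
$$

Integrate these against $M$ on $I_0$, where the odd term $\mathrm iltM(t)$ contributes zero. Bound the remainders and the integrals over $I_1$ by (11). For some $c_b>0$ and all large $k$, we obtain

$$
G(\lambda)\ge c_bk^{-1/2},\qquad \partial_lG(\lambda)=O(k^{-3/2}).
$$

On the convex set $\{R_j\ge\lambda_j/2\}$, all second derivatives of $G$ are $O(k^{-3/2})$, by $|z_lz_{l'}|\le b^2t^2$ and (11). On that set, Taylor's theorem gives

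$$
|G(R)-G(\lambda)|=O\big(k^{-3/2}(1+|R-\lambda|^2)\big).
\tag{12}
$$

**Step 2: General independent costs.** Let $F(p)$ be the expectation of $h$ at a sum of independent variables, of which the $i$th equals $l\in[b]$ with probability $p_{il}$ and is otherwise zero. Put

$$
p_i=\sum_lp_{il},\qquad R_l=\sum_ip_{il},\qquad W=\sum_ip_i^2,\qquad \zeta_i=\sum_lp_{il}z_l .
$$

The sum has characteristic function $\prod_i(1+\zeta_i)$. Since $\operatorname{Re}\zeta_i\le0$,

$$
|e^{\zeta_i}-1-\zeta_i|\le|\zeta_i|^2/2\le b^2p_i^2t^2/2 .
$$

Expanding the squared modulus gives $|1+\zeta_i|^2\le1-2p_{ij}(1-p_i)(1-\cos jt)$. So both $|1+\zeta_i|$ and $|e^{\zeta_i}|$ are at most $\exp(-p_{ij}(1-p_i)(1-\cos jt))$.

Suppose that $R_j\ge\lambda_j/2$ and $W\le\lambda_j/4$. Then $\sum_ip_{ij}(1-p_i)\ge R_j-W\ge\lambda_j/4$. Replace the factors one at a time. Omitting one factor from the product bound costs at most a factor $e^2$, so

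$$
\Big|\prod_i(1+\zeta_i)-\prod_ie^{\zeta_i}\Big|=O\big(Wt^2E(t)\big).
$$

By (11), $|F(p)-G(R)|=O(Wk^{-3/2})$. With (12), this yields

$$
\Big|\frac{F(p)}{G(\lambda)}-1\Big|\le C\,\frac{1+|R-\lambda|^2+W}{k},
\tag{13}
$$

where $C$ depends only on $b$. If $R_j<\lambda_j/2$ or $W>\lambda_j/4$, the right side is at least $1$ once $C$ is large enough. Since $F\ge0$, the right side of (13) therefore bounds $(1-F(p)/G(\lambda))_+$ for *every* $p$.

**Step 3: Averaging.** First take $p_{il}=\mathbb P(B_i=l\mid V_i)$. Then $F(p)=\mathbb E[h(N)\mid V]$ and $\mathbb EW=\Gamma$. By independence, $\mathbb E|R-\lambda|^2=\sum_{i,l}\operatorname{Var}(p_{il})\le\Gamma$. Thus

$$
\mathbb E\Big(1-\frac{\mathbb E[h(N)\mid V]}{G(\lambda)}\Big)_+=O\Big(\frac{1+\Gamma}k\Big).
$$

Next take $p_{il}=\mathbb P(B_i=l)$. Then $R=\lambda$, and $W\le\Gamma\le\lambda_j/4$ by Jensen's inequality and the smallness hypothesis. So (13) gives

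$$
\mathbb Eh(N)=G(\lambda)\big(1+O((1+\Gamma)/k)\big)>0 .
$$

The total variation distance in the lemma equals $\mathbb E\big(1-\mathbb E[h(N)\mid V]/\mathbb Eh(N)\big)_+$. The last two displays bound it as claimed. ∎

## Appendix D. Proof of Theorem 2

The inequality is the combination of Theorems 3 and 4.

For optimality, let $\tau=k/d\le1/8$, and let the coordinates be i.i.d. Bernoulli$(1/4+y\tau)$. Then $m_i$ is Bernoulli$(1/4)$, $\eta_i(1)=4\tau$ and $\eta_i(0)=-4\tau/3$. Hence $\Delta=16k^2/(3d)$ and $K=k$. By Lemma 1(c), $\bar\Phi(\sigma_k)=1/2$.

The number of ones has mean $d/4+yk$ and variance $dv_y$, where $v_y=3/16+y\tau/2-\tau^2$. Declare $+1$ when this number exceeds $d/4+\sqrt d$. An attack changes the number by at most $k$, so the Berry–Esseen theorem gives

$$
\mathcal L^*(k)\le\frac12-\frac12\Big(\bar\Phi(v_1^{-1/2})-\bar\Phi(v_{-1}^{-1/2})\Big)+\frac{c_2}{\sqrt d}
\le\frac12-c_1\tau+\frac{c_2}{\sqrt d},
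$$

with absolute constants $c_1,c_2>0$. If $k\ge C_0\sqrt d$ and $C_0$ is large, the right side is at most $1/2-c_1\tau/2$, and $\Delta\ge1$. Since $\tau=3\Delta/(16k)$, the claim follows. ∎

## Appendix E. Proof of Theorem 1

We need two lemmas, both proved at the end of this appendix. The first is a form of Le Cam's classical likelihood expansion.

**Lemma 3.** *For each $d$, let $g$ be a tuple of centered functions with $|g_i|\le1$. Suppose that $\|g\|\to\sigma<\infty$ and that $\sum_i\int_{|g_i|>\epsilon}g_i^2\,dm_i\to0$ for every $\epsilon>0$. Then, under $m=\prod_im_i$, the sum $T=\sum_ig_i$ converges in distribution to $\mathcal N(0,\sigma^2)$, and*

$$
\prod_i(1+yg_i)=\exp\big(yT-\sigma^2/2+o_P(1)\big).
$$

*The Bayes error of the pair (4) has lower limit at least $\bar\Phi(\sigma)$.*

**Lemma 4.** *If centered variables $\xi_d$ converge to $\xi$ in $L^2$ and $\kappa_d\to\kappa\in[0,\infty]$, then $[\xi_d]_{\kappa_d}\to[\xi]_\kappa$ in $L^2$.*

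*Proof of Theorem 1.* Let $\xi_d=\sqrt d\,\eta_1(X)$ with $X\sim m_1$. By Lemma 1(c),

$$
\sqrt d\,g_1(X)=[\xi_d]_{k/\sqrt d},\qquad
\sigma_k^2=\mathbb E[\xi_d]_{k/\sqrt d}^2,\qquad
\Delta=\mathbb E\xi_d^2 .
\tag{14}
$$

**Convergence of $\xi_d$.** Put $A=\sqrt{q(\cdot-\mu_d)}$ and $B=\sqrt{q(\cdot+\mu_d)}$, so that $m_1$ has density $\bar q=(A^2+B^2)/2$. Under Assumption 1, the map $\mu\mapsto\sqrt{q(\cdot-\mu)}$ is differentiable at $0$ in $L^2(dx)$. Its derivative is $-q'/(2\sqrt q)$, taken to be zero where $q=0$ [LR05, Section 12.2]. Now

$$
\sqrt d\,\eta_1\sqrt{\bar q}=\sqrt d\,(A-B)\cdot\frac{A+B}{2\sqrt{\bar q}} .
$$

The last factor, taken to be zero where $\bar q=0$, lies in $[0,1]$ and tends to $1$ wherever $q>0$. Hence $\sqrt d\,\eta_1\sqrt{\bar q}\to-cq'/\sqrt q$ in $L^2(dx)$.

Also $\bar q\to q$ pointwise and in $L^1$. It follows that $\xi_d$ converges in distribution to the variable $\xi$ of (1), and that $\mathbb E\xi_d^2\to\mathbb E\xi^2=c^2\mathcal I_q$. By Skorokhod's representation theorem and uniform integrability, we may realize these variables so that $\xi_d\to\xi$ in $L^2$.

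**The limit.** Put $k_d'=\max(k_d,\lceil\log d\rceil)$. By (14) and Lemma 4, $\sigma_{k_d'}\to s(\kappa)$, and $\Delta$ is bounded. Theorem 3 gives

$$
\limsup_d\mathcal L(\mathcal C_{k_d'},k_d)\le\bar\Phi(s(\kappa)).
$$

If $\kappa>0$, then $k_d'=k_d$ eventually, and Theorem 4 gives the matching lower bound. If $\kappa=0$, use $\mathcal L^*(k_d)\ge\mathcal L^*(0)$ and apply Lemma 3 with $g=\eta$. Its hypothesis holds because the $\xi_d^2$ are uniformly integrable.

**The two equivalences.** Lemma 4 shows that $s$ is continuous. On $[0,\kappa_*]$, the variable $|[\xi]_\kappa|$ is pointwise nonincreasing in $\kappa$, and its mean $2(\kappa_*-\kappa)$ is strictly decreasing. Hence $s$ is strictly decreasing there. Statements 1 and 2 follow by passing to subsequences along which $k_d/\sqrt d$ converges in $[0,\infty]$. ∎

*Proof of Lemma 3.* The hypothesis is Lindeberg's condition. It gives the limit of $T$, and it implies $\max_i|g_i|\to0$ in probability. Truncation at $\epsilon$ and Chebyshev's inequality give $\sum_ig_i^2\to\sigma^2$ in probability. Expanding the logarithm yields the stated formula.

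The Bayes error equals $\frac12\mathbb E_m\min_y\prod_i(1+yg_i)$. By Fatou's lemma, its lower limit is at least $\frac12\int e^{-\sigma|t|-\sigma^2/2}\phi(t)\,dt=\bar\Phi(\sigma)$. ∎

*Proof of Lemma 4.* If $\kappa=\infty$, both sides are eventually zero. Let $\kappa<\infty$.

The positive part of $[\xi]_\kappa$ is $\min(\xi_+,\beta)$ for some $\beta\in[0,\infty]$, and its mean is $(\mathbb E\xi_+-\kappa)_+$. The same holds for $[\xi_d]_{\kappa_d}$. Let $H_d$ be the positive part with the lower clipping level minus the other one. Then $(H_d)_+\le|\xi_d-\xi|$ and $\mathbb EH_d\to0$. So

$$
\mathbb E|H_d|=2\mathbb E(H_d)_+-\mathbb EH_d\to0 .
$$

The negative parts are treated in the same way. Since $|[\xi_d]_{\kappa_d}|\le|\xi_d|$, uniform integrability upgrades the convergence from $L^1$ to $L^2$. ∎

## Appendix F. Proof of Theorem 5

Take $g$ from Lemma 1 with $k=k_d$. Then $\|g\|\to s(\kappa)>0$ and $|g_i|\le\Delta/k_d\to0$, so Lemma 3 applies. Write $L_y=dQ_y/dm$.

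By (10), the error of $\mathcal C^{(d)}$ for the pair $Q_{\pm1}$ is at most $\bar\Phi(s(\kappa))+o(1)$. By Lemma 3, its excess over the Bayes error tends to zero. That is,

$$
\mathbb E_m\Big[|L_1-L_{-1}|\;\mathbf 1\{\mathcal C^{(d)}\ne\operatorname{sgn}(L_1-L_{-1})\}\Big]\to0 .
$$

Lemma 3 also shows that $|L_1-L_{-1}|$ converges in distribution to a strictly positive variable, and that $L_1-L_{-1}$ has the sign of $T$ with $m$-probability tending to one. Hence $m(\mathcal C^{(d)}\ne\mathcal C_{k_d})\to0$.

Since $\mathbb E_m(dP_y/dm)^2=\prod_i(1+\int\eta_i^2dm_i)\le e^\Delta$, Cauchy–Schwarz gives $P_y(\mathcal C^{(d)}\ne\mathcal C_{k_d})\to0$. It remains to compute the standard error of $\mathcal C_{k_d}$.

Under $P_y$, the estimates in Appendix B show that $yT$ is asymptotically normal with variance $s(\kappa)^2$. Its mean $\langle g,\eta\rangle$ tends to $\mathbb E(\xi[\xi]_\kappa)$ by (14) and Lemma 4. This proves the formula.

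By Cauchy–Schwarz, $\mathbb E(\xi[\xi]_\kappa)/s(\kappa)\le c\sqrt{\mathcal I_q}$, with equality exactly when $[\xi]_\kappa=t\xi$ for a constant $t$. In that case $t=1-\kappa/\kappa_*\in(0,1)$, which forces $\xi\in\{-\alpha/t,0,\beta/t\}$. Conversely, if $\xi$ has one positive and one negative value, then $[\xi]_\kappa=(1-\kappa/\kappa_*)\xi$. ∎

## Appendix G. Proof of Theorem 6

**Part 1.** By (3), $\Delta$ is bounded. Let $\nu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt q$. Then $\int t^2d\nu=\infty$. Otherwise $\sqrt q$ would lie in the Sobolev space $H^1$, and a version of $q$ would satisfy Assumption 1.

With $A,B$ as in Appendix E, Plancherel's theorem gives

$$
\frac\Delta d=\int\frac{(A^2-B^2)^2}{2(A^2+B^2)}\ge\frac12\int(A-B)^2=2\int\sin^2(\mu_dt)\,d\nu(t).
$$

As a function of $\mu_d>0$, the last integral is continuous and positive, and it tends to $1/2$ at infinity. Hence $\mu_d\to0$. Dividing by $\mu_d^2$ and applying Fatou's lemma gives $\Delta/(d\mu_d^2)\to\infty$. Thus $\mu_d=o(d^{-1/2})$.

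If $V$ is the total variation of the function $q$, then

$$
K=\frac d4\int|q(x-\mu_d)-q(x+\mu_d)|\,dx\le\frac{d\mu_dV}2=o(\sqrt d).
$$

Take $k_d=\lceil K+\log d\rceil$. Then $\sigma_{k_d}=0$ by Lemma 1(c), and Theorem 2 completes the proof.

**Part 2.** Write $\mu=\mu_d$. The measure $m_1$ is symmetric and $\eta_1$ is odd. On the positive half-line:

- On $[0,\mu]$, we have $0\le\eta_1\le\mu/(1-\mu)$.
- On $[\mu,1-\mu]$, the density of $m_1$ is $1-x$, and $\eta_1(x)=\mu/(1-x)$.
- The remaining part has mass $\mu^2$, and $\eta_1=1$ there.

For $u\in[\mu,1/2]$, let $g_1$ be $\eta_1$ clipped at $\pm\mu/u$. Direct integration gives

$$
\int(\eta_1-g_1)_+\,dm_1=\frac\mu2\Big(u-\frac{\mu^2}u\Big),\qquad
\int g_1^2\,dm_1=2\mu^2\log\frac1u+O(\mu^2).
$$

Taking $u=\mu$ shows that $\Delta\to c^2$. For $k=\lceil d^a\rceil$, setting the first integral equal to $k/d$ gives $u=d^{a-1/2+o(1)}$. Hence $\sigma_k^2\to c^2(1-2a)$, and Theorem 2 applies. ∎

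## Appendix H. Proof of Theorem 7

Write $k=k_d$ and $\rho=d^{1/3}\log d$, so that $\rho=o(k)$. There are $n\le d^{1/3}+1$ blocks, each of length at most $b=\lceil d^{2/3}\rceil$, and $rn=o(k)$.

Let $\mathcal L_B^*$ be the optimal robust error of the block model. The classifier may ignore the gaps, and the adversary may overwrite them with zeros. Therefore

$$
\mathcal L_B^*(k-rn)\le\mathcal L^*(k)\le\mathcal L_B^*(k).
\tag{15}
$$

Also $\mathcal L_B^*(0)\ge\mathcal L^*(0)$, so $\Delta$ is bounded by (3). Since $b$ grows, we replace Theorem 2 by a concentration argument.

**Concentration.** We use a standard martingale bound; compare [ZLWW19]. Let $f$ be a 1-Lipschitz function of block $i$ with $\int f\,dm_i=0$. Its mean under $P_{i,y}$ is then $ya$ for some $a$.

Setting those of the coordinates $j,\dots,j+r$ that lie in the block to zero changes $f$ by at most $r+1$. By $r$-dependence, the modified function has the same conditional expectation given the coordinates up to $j$ as given those before $j$. So the Doob martingale of $f$ has increments bounded by $2(r+1)$. Azuma's inequality gives

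$$
P_{i,y}(|f-ya|\ge t)\le2\exp\Big(-\frac{t^2}{8(r+1)^2b}\Big).
$$

If $a\ne0$, the right side at $t=|a|$ bounds the standard error of the classifier $\operatorname{sgn}(af)$. That error is bounded away from zero, so $a=O(\sqrt b)$. For large $d$, uniformly in $i$ and $f$, we conclude that

$$
m_i(|f|>\rho)\le d^{-5}.
\tag{16}
$$

Now apply Lemma 1 at any real budget $k'\in[k/2,k]$. Then $w\rho\le2\Delta\rho/k\to0$. If $w>0$, apply (16) to $g_i/w$; if $w=0$, then $g=0$. In either case,

$$
\sum_i\int g_i^4\,dm_i\le(w\rho)^2\Delta+nd^{-5}\to0 .
\tag{17}
$$

In each bound below, we pass to a subsequence along which $\sigma_{k'}$ converges to some $\sigma$.

**Upper bound.** Take $k'=k$. If $\sigma=0$, use a constant classifier. Otherwise, the two sums in (9) are bounded in absolute value by

$$
\Big(\Delta\sum_i\int g_i^4\,dm_i\Big)^{1/2}\qquad\text{and}\qquad\Delta\max_i\int g_i^2\,dm_i .
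$$

Both tend to zero by (17). Since $P_{i,y}\le2m_i$, (17) also verifies Lyapunov's condition under $P_y$. The right side of (8) therefore tends to $\bar\Phi(\sigma)$. By (15), $\mathcal L^*(k)\le\bar\Phi(\sigma_k)+o(1)$.

**Lower bound.** Fix $\delta\in(0,1/2)$ and take $k'=(1-\delta)k$. Use the coupling of Appendix C at budget $k'$, without dummy pairs or reweighting. Its construction needs only $|g_i|\le1$.

By Lemma 1(b), $B_i=|f_i(X_i)-f_i(X_i')|$ almost surely. The laws of $X_i$ and $X_i'$ are both at most $2m_i$, so (16) gives $\mathbb P(B_i>2\rho)\le4d^{-5}$. Hence $N=\sum_iB_i$ satisfies

$$
\mathbb EN\le(1-\delta)k,\qquad
\operatorname{Var}N\le\sum_i\mathbb EB_i^2\le2\rho k+4nd^{-3}=o(k^2).
$$

By Chebyshev's inequality, $N\le k-rn$ with probability tending to one. So $\mathcal L_B^*(k-rn)$ is at least the Bayes error of $Q_{\pm1}$ minus $o(1)$. By (17), Lemma 3 applies, and (15) yields

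$$
\mathcal L^*(k)\ge\bar\Phi(\sigma_{k'})-o(1).
$$

Finally, convexity gives $\sigma_{k'}\le(1-\delta)\sigma_k+\delta\sigma_0\le\sigma_k+\delta\sqrt\Delta$. Letting $\delta\to0$ completes the proof. ∎
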